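# Pooling Evidence under Every Sampling Schedule: The Exact Frontier and a Minimax Rule for Symmetric Family-Wise Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study family-wise error control for $K$ evidence streams when the null streams are conditionally independent test supermartingales and sampling may adapt to the data. We determine exactly which rejections are possible for a rule that treats the streams symmetrically and uses only their current values. For small levels, the multiplicity charged to a hypothesis is essentially $1+\Delta$, where $\Delta$ is the total amount by which the other streams lie below their starting value.

No single rule of the same level makes all these rejections, and we find the exact price of making them. Let $h_K$ be the $K$th harmonic number. For $\alpha\le0.1$, an explicit Šidák-type rule has level $\alpha$ and, on every path, rejects no later than every such rule of level $1-(1-\alpha)^{1/h_K}$. No level-$\alpha$ procedure does this for a larger level.

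The closure of elementary-symmetric-polynomial mixtures proposed by Dubey and Huo attains this optimum as $\alpha\downarrow0$ under a harmonic prior, whereas their default priors lose a factor of order $K$. Harmonic closure also keeps pace with every closed test built from symmetric local tests of current values, after its level is inflated by $O(\log(1/\alpha)\log K)$. Finally, for independent streams with common simple hypotheses and synchronous sampling, we find the optimal first-order rejection delay within these two classes, with $K$, $\alpha$ and the configuration all allowed to vary.

## 1. Introduction

Multi-stream studies seldom follow a fixed timetable. Cohorts open late, unpromising arms are paused, and evaluation budgets move toward whatever looks interesting. An error guarantee for such a study should survive all of these decisions. It is then natural to ask how much pooling can reduce the cost of multiplicity.

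Dubey and Huo (2026) pool the streams' likelihood ratios through prior-weighted mixtures of elementary symmetric polynomials (ESPs). They combine the mixtures by closed testing and call the result *PEM closure*. At Ville's threshold $1/\alpha$ it is valid under any schedule. Each mixture is log-optimal for its own prior, and the rejection rates are optimal as $\alpha\downarrow0$ with $K$ fixed. That limit, however, does not separate PEM closure from Bonferroni's method for individual hypotheses at first order. The optimality of the full multiple-testing policy is left open.

We answer this question at finite $K$ and $\alpha$ for *symmetric rules*, which ignore labels and use the current evidence vector $x=(x_1,\dots,x_K)$. Error control is required for all conditionally independent null supermartingales. Two quantities govern the answer:
$$
\Delta_k(x)=\sum_{j\ne k}(1-x_j)^+,\qquad h_K=\sum_{i=1}^K\frac1i .
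$$
We call $\Delta_k$ the *deficit*. A stream that has not been opened, or whose evidence is at least one, contributes nothing to it.

The main results are as follows.

1. **The frontier.** Some level-$\alpha$ symmetric rule rejects $H_k$ at $x$ if and only if $x_k>1$ and
$$
\Bigl(1-\frac1{x_k}\Bigr)\prod_{j\ne k:\,x_j<1}\frac{x_k-1}{x_k-x_j}\ \ge\ 1-\alpha
$$
(Theorem 4.2). For small $\alpha$ this reads $x_k\gtrsim(1+\Delta_k)/\alpha$.

2. **An exactly minimax rule.** For $\alpha\le0.1$, a level-$\alpha$ rule costing $O(K)$ operations per round rejects no later than every symmetric rule of level $1-(1-\alpha)^{1/h_K}$. No level-$\alpha$ procedure, whatever it remembers, achieves a larger value (Theorem 4.4).

3. **The choice of prior.** PEM closure with prior mass proportional to $1/l$ on $l$ false hypotheses is minimax as $\alpha\downarrow0$. No other prior on the full intersection is. The geometric and level-uniform defaults lose a factor of order $K$ in place of $h_K$ (Corollary 4.5).

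4. **Closed tests with memory.** Harmonic PEM closure at level $O(\alpha\log(1/\alpha)\log K)$ marks every intersection no later than any level-$\alpha$ closed test with symmetric local tests of current values. For the global intersection this order is sharp over a wide range of $K$ (Theorem 4.6).

5. **Rejection delay.** In the synchronous product model with $n_0$ true nulls, the optimal first-order delay within both classes, for $\alpha\le0.1$ and $K/\alpha\to\infty$, is
$$
\max\Bigl\{\frac{\log((n_0+1)/\alpha)}{D},\ \frac{\log(K/\alpha)}{D+C}\Bigr\}.
$$
Here $D$ is the Kullback–Leibler divergence and $C$ is the Chernoff information (Theorem 4.7).

Sections 2 and 3 give the formulation and the procedures. Section 4 states the guarantees, and Sections 5 and 6 compare and discuss them. All proofs are in the appendices.

## 2. Problem formulation

### 2.1 Streams and marginal evidence

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. The evidence $L_t=(L_{1,t},\dots,L_{K,t})$ is nonnegative, adapted to a filtration $(\mathcal F_t)$, and starts at $\mathbf 1=(1,\dots,1)$. Write $S_0$ for the set of true nulls and $x_S=(x_j)_{j\in S}$.

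**Assumption 2.1 (Null streams).** Given $\mathcal F_{t-1}$, the variables $L_{k,t}$, $k\in S_0$, are conditionally independent, and $\mathbb E[L_{k,t}\mid\mathcal F_{t-1}]\le L_{k,t-1}$.

The other streams are unrestricted. The main example is the *product model*. There the streams are independent, stream $k$ is i.i.d. from $f_0$ or $f_A$, and $L_{k,t}$ is the likelihood ratio of its observations so far. Assumption 2.1 holds under any schedule that uses $\mathcal F_{t-1}$ to decide which streams to sample in round $t$.

### 2.2 Error criterion and objective

A *procedure* assigns a stopping time $\tau_k$ of the evidence path to each hypothesis. It has *level* $\alpha\in(0,1)$ if
$$
\mathbb P(\tau_k<\infty\text{ for some }k\in S_0)\le\alpha
$$
for every $S_0$ and every process satisfying Assumption 2.1. We use two classes of competitors.

**Definition 2.2.** A *symmetric rule* is a Borel map $R$ from $[0,\infty)^K$ to subsets of $[K]$ that commutes with relabeling. It rejects $H_k$ at the first $t$ with $k\in R(L_t)$.

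**Definition 2.3.** A *symmetric closed test of level $\alpha$* assigns to each nonempty $S$ a permutation-invariant Borel set $A_S\subseteq[0,\infty)^S$ such that
$$
\mathbb P(L_{S,t}\in A_S\text{ for some }t)\le\alpha\quad\text{whenever }S\subseteq S_0 .
$$
It marks $S$ permanently on first entering $A_S$. It rejects $H_k$ once every $S\ni k$ is marked.

The first class contains $e$-Bonferroni and every closure of symmetric merges evaluated at a common time. The second contains literal PEM closure at Ville's threshold, with any exchangeable priors. Neither contains boundaries calibrated to one model and one schedule.

**Definition 2.4.** A procedure *matches level $\alpha'$* if, on every path and for every $k$, it rejects $H_k$ no later than every symmetric rule of level $\alpha'$.

We seek the level-$\alpha$ procedure that matches the largest $\alpha'$. The comparison is pathwise, so it covers power at every deadline and expected delay under every alternative.

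### 2.3 Existing approaches and open questions

Under arbitrary dependence, the admissible merges of e-values are weighted averages (Vovk and Wang, 2021; Wang, 2025). Closure of the mean, in the sense of Marcus et al. (1976), rejects when $x_k\ge1/\alpha+\sum_{j\ne k}(1/\alpha-x_j)^+$ (Hartog and Lei, 2025). Vovk (2024) shows that the symmetric functions turning uncorrelated test martingales into a test martingale are exactly the mixtures of normalized ESPs. That describes martingale merges, not all valid tests or multiple-testing rules.

Our frontier involves the statistic of Gaffke (2005). Vlassis and Thomas (2026) proved that it is a p-value for independent e-values at a fixed time. Ming et al. (2026a,b) compare it with the ESPs and show that it is inadmissible in that setting. Bissias and Learned-Miller (2026) prove its optimality among bounds inducing the same ordering of samples. We do not use its fixed-time validity.

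Optimality theory for sequential multiple testing, such as Song and Fellouris (2017) and Liu and Song (2026), lets the error levels vanish in a specified model. The quantity $1+\Delta_k$ resembles the plug-in null counts of adaptive Bonferroni methods (Finner and Gontscharuk, 2009; Guo, 2009). Our lower bound tests the streams one after another, as in online Šidák testing (Tian and Ramdas, 2021).

Two proof devices are classical. They are the control of martingales by separately concave functions (Burkholder, 1981; Aumann and Hart, 1986) and the method of mixtures (Robbins, 1970). We know of no earlier exact frontier or minimax result for family-wise testing under adaptive sampling.

## 3. The proposed procedures

### 3.1 The deficit rule

The *deficit rule* rejects $H_k$ at the first time that
$$
L_{k,t}\ \ge\ \Bigl\{1-(1-\alpha)^{1/[h_K(1+\Delta_k(L_t))]}\Bigr\}^{-1}. \tag{1}
$$
This is Šidák's threshold for $h_K(1+\Delta_k)$ hypotheses. By Bernoulli's inequality, (1) holds whenever
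$$
L_{k,t}\ \ge\ h_K\{1+\Delta_k(L_t)\}/\alpha. \tag{2}
$$
The rule stores no intersection marks, and one sum gives all $K$ thresholds.

### 3.2 Harmonic PEM closure

For $x\in[0,\infty)^m$, let $\tilde e_l(x)$ be the average of the products of $l$ distinct coordinates. Given a prior $\beta^{(m)}$ on $\{1,\dots,m\}$, PEM closure marks a set $S$ of size $m$ when $\sum_l\beta_l^{(m)}\tilde e_l(L_{S,t})\ge1/\alpha$. This statistic is a supermartingale when $S\subseteq S_0$, so the procedure has level $\alpha$.

*Harmonic closure* uses $\beta_l^{(m)}=1/(l\,h_m)$. Its statistic is $\mathcal H/h_m$, where
$$
\mathcal H(x)=\sum_{l=1}^m\frac{\tilde e_l(x)}{l}=\int_0^1\frac{G(\varepsilon)-(1-\varepsilon)^m}{\varepsilon}\,d\varepsilon,
\qquad G(\varepsilon)=\prod_{j=1}^m(1-\varepsilon+\varepsilon x_j). \tag{3}
$$
The identity follows by expanding $G$ and evaluating beta integrals.

## 4. Theoretical guarantees

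### 4.1 What null streams can reach

Let $\xi_0,\xi_1,\dots$ be independent unit exponential variables. Gaffke's statistic is
$$
p(x)=\mathbb P\Bigl\{\sum_{j=1}^m(x_j-1)\xi_j\le\xi_0\Bigr\}=\mathbb P\Bigl\{\sum_{j=1}^m x_jU_j\le1\Bigr\}, \tag{4}
$$
where $U$ is uniform on the simplex $\{u\ge0:\sum_ju_j\le1\}$. Our basic tool identifies $p$ as a hitting probability.

**Proposition 4.1.** Fix $x\in[0,\infty)^m$.

(a) For any $m$ null streams, the probability that $L_t$ ever dominates a rearrangement of $x$ coordinatewise is at most $p(x)$.

(b) There are $m$ null streams for which $L_t$ equals a rearrangement of $x$ within $m$ rounds with probability $p(x)$.

The proof is in Appendix A.

### 4.2 The frontier

Put $\bar p_k(x)=\max_{S\ni k}p(x_S)$.

**Theorem 4.2 (Exact frontier).**

(a) There is a level-$\alpha$ symmetric rule with $k\in R(x)$ if and only if $\bar p_k(x)\le\alpha$.

(b) There is a level-$\alpha$ symmetric closed test with $x_S\in A_S$ if and only if $p(x_S)\le\alpha$.

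(c) If $x_k\le1$, then $\bar p_k(x)=1$. Otherwise
$$
\bar p_k(x)=1-\Bigl(1-\frac1{x_k}\Bigr)\prod_{j\ne k:\,x_j<1}\frac{x_k-1}{x_k-x_j}
\ \ge\ 1-\Bigl(1-\frac1{x_k}\Bigr)^{1+\Delta_k(x)} . \tag{5}
$$

The proof is in Appendix B. Once a stream has evidence one, raising it further does not move the frontier for any other hypothesis. Since $-\log(1-1/x_k)\ge1/x_k$, inequality (5) also gives
$$
\bar p_k(x)\le\alpha\quad\Longrightarrow\quad x_k\ge\frac{1+\Delta_k(x)}{-\log(1-\alpha)} . \tag{6}
$$

**Remark 4.3.** The frontier does not depend on exotic null processes. Suppose that $R(x)$ increases with $x$, and that error control is required only in the Gaussian product model, for every positive mean shift and every predictable schedule. Then $k\in R(x)$ still implies $\bar p_k(x)\le\alpha$. This is also proved in Appendix B.

### 4.3 The minimax rule

Different points of the frontier are reached by different rules. The next theorem gives the exact cost of reaching all of them with one procedure.

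**Theorem 4.4 (Exact minimaxity).** Let $\alpha_K=1-(1-\alpha)^{1/h_K}$.

(a) For every $\alpha\in(0,1)$, no level-$\alpha$ procedure matches a level larger than $\alpha_K$. The procedure may be asymmetric and may use the entire past.

(b) For $\alpha\le0.1$, the deficit rule has worst-case family-wise error exactly $\alpha$, and it matches level $\alpha_K$.

The proof is in Appendix C. On the scale $-\log(1-\alpha)$ the price is exactly $h_K$. The harmonic number arises because null streams can be tried one at a time. After $i-1$ failures, the frontier grants the next stream a $1/i$ share of the level.

### 4.4 The choice of prior

For a prior $\beta$ on $\{1,\dots,K\}$, define
$$
s_z(\beta)=\sum_{l=1}^K\beta_l\binom{K-1-z}{l-1}\Big/\binom Kl,\qquad
\rho(\beta)=\min_{0\le z<K}(z+1)\,s_z(\beta).
$$

**Corollary 4.5.**

(a) Harmonic closure at level $\alpha$ has rejected $H_k$ by any time at which (2) holds. It matches level $1-e^{-\alpha/h_K}$.

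(b) If level-$\alpha$ PEM closure with $\beta^{(K)}=\beta$ matches level $\alpha'$, then $\alpha'\le\alpha\rho(\beta)/(1-\alpha)$.

(c) We have $\rho(\beta)\le1/h_K$, with equality only for the harmonic prior. For the arithmetic mean and for the geometric and level-uniform priors, $\rho(\beta)\le2/K$.

The proof is in Appendix C. The level matched in (a) is $\alpha_K\{1-O(\alpha)\}$, uniformly in $K$. The PEM family therefore contains a procedure that is minimax among all procedures as $\alpha\downarrow0$.

### 4.5 Closed tests with permanent marks

A closed test can clear different intersections at different times, so it is not a symmetric rule. We compare with it one intersection at a time.

**Theorem 4.6.** Write $a=\log(1/\alpha)$.

(a) Suppose $\alpha^+=10\,\alpha(3+2a)h_K<1$. On every path, harmonic closure at level $\alpha^+$ marks each intersection no later than every symmetric closed test of level $\alpha$.

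(b) Let $\alpha\le1/2$ and $K\ge64a$. Suppose a test of the global null rejects, on every path, by the time any level-$\alpha$ symmetric closed test marks $[K]$. Then its worst-case error is at least $c\min\{\sqrt\alpha,\ \alpha a\log(K/a)\}$, for a universal $c>0$.

The proof is in Appendix D. The two bounds have the same order when $K\ge\max(64a,a^2)$ and $a\log K\le\alpha^{-1/2}$. Part (a) applies to every claim derived from the marks, including simultaneous lower bounds on the number of false hypotheses.

### 4.6 Rejection delay when the family grows

Consider the product model with every stream sampled in every round. Fix $f_0$ and $f_A$ with both Kullback–Leibler divergences finite and positive. Put
$$
D=\mathrm{KL}(f_A\|f_0),\qquad C=-\log\min_{0\le\theta\le1}\int f_0^{\theta}f_A^{1-\theta}.
$$

**Theorem 4.7.** Take any sequence of problems with $\alpha\le0.1$ and $K/\alpha\to\infty$, in which $H_k$ is false and $n_0=|S_0|$ is arbitrary. Let
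$$
T=\max\Bigl\{\frac{\log((n_0+1)/\alpha)}{D},\ \frac{\log(K/\alpha)}{D+C}\Bigr\}.
$$

(a) For any level-$\alpha$ symmetric rules or symmetric closed tests, $\mathbb P\{\tau_k\le(1-\epsilon)T\}\to0$ for each $\epsilon\in(0,1)$.

(b) For the deficit rule and for harmonic closure, $\tau_k/T\to1$ in probability.

The proof is in Appendix E. Dubey and Huo show that, for fixed $K$, the multiplicity penalty disappears as $\alpha\downarrow0$ when every hypothesis is false. Theorem 4.7 shows that, to first order, this persists only while $\log K\le(C/D)\log(1/\alpha)$.

For Gaussian shifts, $C=D/4$. At fixed $\alpha$ with every hypothesis false, the delay is therefore $\tfrac45\log K/D$, and no choice of PEM prior improves it.

## 5. Comparison with existing methods

Table 1 gives the evidence needed to reject one hypothesis in two extreme states.

**Table 1.** Limit as $\alpha\downarrow0$ of $\alpha$ times the rejection threshold, with no earlier marks. Here $\gamma=2^{1/K}-1\approx(\log2)/K$.

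| Method | Other streams at 1 | Other streams at 0 |
|---|---|---|
| Frontier (not a valid rule) | $1$ | $K$ |
| $e$-Bonferroni, arithmetic closure | $K$ | $K$ |
| Geometric PEM closure | $(1+\gamma)/(2\gamma)$ | $1/\gamma$ |
| Level-uniform PEM closure | $2K/(K+1)$ | $K^2$ |
| **Deficit rule, harmonic closure** | $h_K$ | $Kh_K$ |

Each of the earlier methods is a factor of order $K$ from the frontier in one column. The minimax rule is a factor $h_K$ away in both. It does not dominate the others at equal levels: when all other streams have collapsed, Bonferroni's threshold is lower.

## 6. Discussion

Under adaptive sampling, a symmetric rule pays for the evidence that the other streams have lost. One procedure can pay this amount everywhere, with a surcharge of exactly $h_K$. The null processes in Proposition 4.1 and in Theorems 4.4 and 4.6 run for at most $K$ rounds. The corresponding lower bounds therefore remain true if error control is required only through a horizon $N\ge K$.

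The optimality statements concern the classes in Definitions 2.2 and 2.3. Procedures that use prior weights on labels, sample counts, or a known model and schedule can be faster, and we do not solve the finite-horizon stopping problem of Dubey and Huo.

One constant also remains open. For individual rejections against closed tests with permanent marks, we have located the price only between $h_K$ and $O(\log(1/\alpha)h_K)$. The lower end holds because the rules constructed in Appendix B are closures of symmetric local tests.

## Appendix A. Proof of Proposition 4.1

**Lemma A.1.** Let $B:[0,\infty)^m\to[0,\infty)$ be continuous, nondecreasing, and concave in each coordinate separately. For $m$ null streams,
$$
\mathbb P\{B(L_t)\ge1\text{ for some }t\}\le B(\mathbf 1).
$$

*Proof.* Given $\mathcal F_{t-1}$, integrate the independent coordinates of $L_t$ one at a time. Jensen's inequality and monotonicity give $\mathbb E[B(L_t)\mid\mathcal F_{t-1}]\le B(L_{t-1})$. Now apply Ville's inequality. ∎

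**Part (a).** We use the mixed volume $V$ of $m$ compact convex sets in $\mathbb R^m$. It is symmetric, continuous, monotone under inclusion and Minkowski-linear in each argument, and $V(P,\dots,P)=\operatorname{vol}P$. On the $m$ unit coordinate segments it equals $1/m!$ (Schneider, 2014, Chapter 5).

For $c\ge0$ define
$$
P_c=\Bigl\{u\ge0:\ \sum_ju_j\le1,\ \sum_jx_ju_j\le c\Bigr\},\qquad B(y)=m!\,V(P_{y_1},\dots,P_{y_m}).
$$
The sets $P_c$ increase continuously with $c$ and satisfy $P_{\theta c+(1-\theta)c'}\supseteq\theta P_c+(1-\theta)P_{c'}$ for $\theta\in[0,1]$. Hence $B$ is symmetric and meets the conditions of Lemma A.1.

By (4), $B(\mathbf 1)=m!\operatorname{vol}P_1=p(x)$. The set $P_{x_j}$ contains the $j$th unit coordinate segment, so $B(x)\ge1$. Thus $B(y)\ge1$ whenever $y$ dominates a rearrangement of $x$, and Lemma A.1 gives the claim.

**Part (b).** Add a target $x_0=0$ to the targets $x_1,\dots,x_m$. Assign the targets equal to one to streams that never move. List the *high* targets, those above one, in any order. List the *low* targets, those below one, with target $0$ last.

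While a high target and target $0$ are both unfilled, take the first unfilled high target $i$ and the first unfilled low target $j$. Move an unused stream to $x_i$ with probability $(1-x_j)/(x_i-x_j)$, and to $x_j$ otherwise. This move has mean one, and it fills the target reached.

Until target $0$ is filled, the number of unused streams equals the number of unfilled targets other than target $0$. So a stream is always available. If the high list is exhausted first, lower the unused streams to the remaining low targets other than target $0$. The evidence is then a rearrangement of $x$, and at most $m$ rounds have passed.

To find the probability of this event, run two clocks. One passes through the high list with durations $(x_i-1)\xi_i$. The other passes through the low list with durations $(1-x_j)\xi_j$. By lack of memory, at each stage the current high duration ends first with probability $(1-x_j)/(x_i-x_j)$, independently of earlier stages. The targets are therefore filled with the same law as above. The high list finishes first with probability
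$$
\mathbb P\Bigl\{\sum_{i=0}^m(x_i-1)\xi_i<0\Bigr\}=p(x).\qquad∎
$$

## Appendix B. Proofs for the frontier

**Proof of Theorem 4.2.**

*Part (b).* If $x_S\in A_S$, then $A_S$ contains every rearrangement of $x_S$, so Proposition 4.1(b) gives $p(x_S)\le\alpha$. Conversely, if $p(x_S)\le\alpha$, let $A_S$ consist of the vectors dominating a rearrangement of $x_S$. This region is valid by Proposition 4.1(a). The other regions may be taken empty.

*Part (a), necessity.* Let $k\in R(x)$ and $S\ni k$. Take $S_0=S$, let the streams outside $S$ jump to their values in $x$, and run Proposition 4.1(b) on $S$. With probability $p(x_S)$ the evidence becomes $x$ with the coordinates in $S$ permuted. By symmetry, $R$ then rejects a member of $S$. Hence $p(x_S)\le\alpha$.

*Part (a), sufficiency.* Suppose $\bar p_k(x)\le\alpha$. Let $S_m$ consist of $k$ and the indices of the $m-1$ smallest other coordinates of $x$. Let $A_m$ be the set of vectors dominating a rearrangement of $x_{S_m}$. Define
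$$
R(y)=\{j:\ y_S\in A_{|S|}\text{ for every }S\ni j\}.
$$
This rule is symmetric, and $k\in R(x)$. A false rejection requires $L_{S_0,t}\in A_{|S_0|}$ for some $t$. By Proposition 4.1(a), that event has probability at most $p(x_{S_{|S_0|}})\le\alpha$.

*Part (c).* If $x_k\le1$, take $S=\{k\}$. Otherwise, (4) shows that $p(x_S)$ is largest when $S\setminus\{k\}$ consists of the indices with $x_j<1$. Put $w=x_k-1$ and $d_j=1-x_j$ for these indices. Integrating out $\xi_k$ gives
$$
1-\bar p_k(x)=\mathbb E\exp\Bigl\{-\Bigl(\xi_0+\sum_jd_j\xi_j\Bigr)\Big/w\Bigr\}
=\Bigl(1+\frac1w\Bigr)^{-1}\prod_j\Bigl(1+\frac{d_j}w\Bigr)^{-1}.
$$
This is the equality in (5). The inequality follows from $1+d/w\ge(1+1/w)^d$ for $0\le d\le1$. ∎

**Proof of Remark 4.3.** Fix $S\ni k$, take $S_0=S$, and let $\delta\in(0,1)$. Sample each stream outside $S$ until it exceeds its value in $x$, which happens almost surely under the alternative.

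On $S$, run the construction of Proposition 4.1(b) with all targets, including target $0$, raised by $\delta$. Replace each move by sampling an unused stream until it leaves the interval between its two targets. Omit the final lowering step.

As the mean shift tends to zero, the overshoots tend to zero in probability. By optional stopping, the exit probabilities tend to those of the mean-one move. If the high list finishes first and all overshoots are below $\delta$, then $L_S$ dominates a rearrangement of $x_S$. Monotonicity and symmetry then force a false rejection. Consequently
$$
\mathbb P\Bigl\{\sum_{i\in S\cup\{0\}}(x_i+\delta-1)\xi_i<0\Bigr\}\le\alpha .
$$
Letting $\delta\downarrow0$ gives $p(x_S)\le\alpha$. ∎

## Appendix C. Proofs of minimaxity

By Theorem 4.2, a procedure matches level $\alpha'$ exactly when it has rejected $H_k$ by every time at which $\bar p_k(L_t)\le\alpha'$.

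### C.1 Proof of Theorem 4.4

**The lower bound.** Let all streams be null, and put $b_i=\{1-(1-\alpha')^{1/i}\}^{-1}$. In round $i$, stream $i$ moves to $b_i$ with probability $1/b_i$, and to zero otherwise. Stop at the first success.

At a success in round $i$, there are $i-1$ streams at zero and $K-i$ streams at one. By (5), $\bar p_i=1-(1-1/b_i)^i=\alpha'$. A procedure matching $\alpha'$ therefore errs with probability at least
$$
1-\prod_{i=1}^K(1-\alpha')^{1/i}=1-(1-\alpha')^{h_K}. \tag{7}
$$
This proves (a).

**Matching.** Put $\lambda=-\log(1-\alpha)/h_K$, so that $1-\alpha_K=e^{-\lambda}$. At $L_t=x$, condition (1) says that $x_k>1$ and $(1-1/x_k)^{1+\Delta_k(x)}\ge e^{-\lambda}$. By (5), this holds whenever $\bar p_k(x)\le\alpha_K$. So the deficit rule matches $\alpha_K$, and (7) shows that its worst-case error is at least $\alpha$.

It remains to prove validity. For $\alpha\le0.1$ we have $\lambda\le1/9$. Let $n=|S_0|\ge1$.

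**Step 1: a function of one variable.** For real $u\ge0$ define
$$
\eta(u)=\sum_{i\ge1}\Bigl(\frac1i-\frac1{i+u}\Bigr),\qquad
\Pi(u)=e^{\lambda(\eta(u)-h_n)},\qquad
\delta(u)=\Pi(u+1)-\Pi(u).
$$
Since $\eta(n)=h_n$ and $\eta(u+1)-\eta(u)=1/(u+1)$, we have
$$
\Pi(n)=1,\qquad \Pi(0)\ge1-\alpha,\qquad \delta(u)=\Pi(u+1)\bigl(1-e^{-\lambda/(u+1)}\bigr). \tag{8}
$$
Write $v=u+1$. Comparing the differentiated series with integrals gives
$$
0<\eta'\le 2/v,\qquad 1/v^2\le-\eta''\le3/v^2,\qquad \eta'''\ge2/v^3 .
$$
Therefore
$$
\frac{\Pi''}{\lambda\Pi}=\eta''+\lambda\eta'^2\le\frac{4\lambda-1}{v^2}\le0,\qquad
\frac{\Pi'''}{\lambda\Pi}=\eta'''+3\lambda\eta'\eta''+\lambda^2\eta'^3\ge\frac{2-18\lambda}{v^3}\ge0 .
$$
Thus $\Pi$ is increasing and concave, and $\delta(u)=\int_0^1\Pi'(u+s)\,ds$ is positive, nonincreasing and convex.

**Step 2: a separately convex function.** For $y\in[0,\infty)^{S_0}$, let $I_j$ be independent Bernoulli variables with means $(1-y_j)^+$. Put $Z=\sum_jI_j$ and $Z_k=Z-I_k$, and define
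$$
\Phi(y)=\mathbb E\,\Pi(Z)-\sum_{k\in S_0}(y_k-1)^+\,\mathbb E\,\delta(Z_k).
$$
Fix a coordinate $j$. The first term and the summand $k=j$ combine to
$$
\mathbb E\,\Pi(Z_j)+(1-y_j)\,\mathbb E\,\delta(Z_j),
$$
which is affine and decreasing in $y_j$.

For $k\ne j$, put $Z_{kj}=Z_k-I_j$. The corresponding summand, with its minus sign, equals a quantity free of $y_j$ plus
$$
(y_k-1)^+\,(1-y_j)^+\,\mathbb E\{\delta(Z_{kj})-\delta(Z_{kj}+1)\}.
$$
This is convex and nonincreasing in $y_j$, because $\delta$ is nonincreasing.

Also $\Phi\le\Pi(n)=1$ and $\Phi(\mathbf 1)=\Pi(0)\ge1-\alpha$. Hence $B=1-\Phi$ meets the conditions of Lemma A.1, and $B(\mathbf 1)\le\alpha$.

**Step 3: a false rejection forces $\Phi\le0$.** Suppose (1) holds for some $k\in S_0$, and let $y=L_{S_0,t}$. Put $d=\mathbb EZ_k$, which is the part of $\Delta_k(L_t)$ due to null streams. Since $d\le\Delta_k(L_t)$, condition (1) gives
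$$
y_k\bigl(1-e^{-\lambda/(1+d)}\bigr)\ge1 .
$$
In particular $y_k>1$, so $Z=Z_k$. Drop the other summands of $\Phi$, and apply Jensen's inequality and (8):
$$
\Phi(y)\le\mathbb E\,\Pi(Z_k+1)-y_k\,\mathbb E\,\delta(Z_k)\le\Pi(d+1)-y_k\,\delta(d)\le0 .
$$
So a false rejection implies $B(L_{S_0,t})\ge1$. By Lemma A.1, its probability is at most $\alpha$. ∎

### C.2 Proof of Corollary 4.5

*Part (a).* Let $S\ni k$ and $m=|S|$. Expanding the $k$th factor of $G$, and using $1-\varepsilon d\ge(1-\varepsilon)^d$ for $0\le d\le1$, gives
$$
G(\varepsilon)-(1-\varepsilon)^m\ \ge\ \varepsilon x_k\prod_{j\in S\setminus\{k\}}(1-\varepsilon+\varepsilon x_j)\ \ge\ \varepsilon x_k(1-\varepsilon)^{\Delta_k(x)} .
$$
By (3), $\mathcal H(x_S)\ge x_k/\{1+\Delta_k(x)\}$. Since $h_m\le h_K$, condition (2) marks every $S\ni k$. The matching claim follows from (6).

*Part (b).* Let the evidence jump from $\mathbf 1$ to a vector $x$ with $x_1=(z+1)/\alpha'$, with $z$ other coordinates equal to zero, and with the rest equal to one. By (5), $\bar p_1(x)\le\alpha'$. The statistic for $[K]$ is at most $s_zx_1+1$, and matching requires it to reach $1/\alpha$. Rearranging and minimizing over $z$ gives the bound.

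*Part (c).* The identity $\sum_z\binom{K-1-z}{l-1}=\binom Kl$ gives $\sum_zs_z=1$. Hence $\rho\le1/h_K$, with equality exactly when $s_z=1/\{(z+1)h_K\}$ for every $z$. By (3), the harmonic prior has these values. It is the only such prior, because the linear map $\beta\mapsto(s_z)$ is triangular and invertible.

Finally, the arithmetic mean has $s_0=1/K$. The geometric prior $\beta_l=\binom Kl\gamma^l$ has $s_0=2\gamma/(1+\gamma)\le2/K$. The level-uniform prior $\beta_l=1/K$ has $Ks_{K-1}=1/K$. ∎

## Appendix D. Proof of Theorem 4.6

### D.1 A tilting identity

Fix $x\in[0,\infty)^m$ and $\varepsilon\in(0,1)$. Put $J(\varepsilon)=\varepsilon(1-\varepsilon)G(\varepsilon)$ and
$$
b_0=-\frac1{1-\varepsilon},\qquad b_j=\frac{x_j-1}{1-\varepsilon+\varepsilon x_j}\ \ (1\le j\le m),\qquad b_{m+1}=\frac1\varepsilon .
$$
The variable $Y=\sum_{i=0}^{m+1}b_i\xi_i$ has a continuous log-concave density $f_\varepsilon$. Its mean is $J'(\varepsilon)/J(\varepsilon)$ and its variance is $\sigma^2=\sum_ib_i^2$. We claim that
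$$
p(x)\,J(\varepsilon)=f_\varepsilon(0). \tag{9}
$$

Indeed, $p(x)=\mathbb E\min(1,e^{-W})$ with $W=\sum_{j=1}^m(x_j-1)\xi_j$. Changing the rate of each $\xi_j$ to $1-\varepsilon+\varepsilon x_j$ gives
$$
p(x)\,G(\varepsilon)=\mathbb E\min\bigl(e^{\varepsilon W'},e^{-(1-\varepsilon)W'}\bigr),\qquad W'=\sum_{j=1}^mb_j\xi_j .
$$
The function $w\mapsto\varepsilon(1-\varepsilon)\min(e^{\varepsilon w},e^{-(1-\varepsilon)w})$ is the density of $-b_0\xi_0-b_{m+1}\xi_{m+1}$. This proves (9).

The density of $\xi_{m+1}/\varepsilon$ is at most $\varepsilon$, so $f_\varepsilon(0)\le\varepsilon$. Hence
$$
(1-\varepsilon)G(\varepsilon)\le1/p(x). \tag{10}
$$

### D.2 The upper bound

**Lemma D.1.** For every $m$ and $x\in[0,\infty)^m$, with $p=p(x)$,
$$
\mathcal H(x)\ \ge\ \frac1{5p\{3+2\log(1/p)\}}-\log3 .
$$

*Proof.* Let $\varepsilon$ maximize $J$ on $(0,1)$, so that $\mathbb EY=\sum_ib_i=0$. Jensen's inequality gives $\log f_\varepsilon(0)\ge\mathbb E\log f_\varepsilon(Y)$. Since the Gaussian law maximizes entropy at a given variance, $f_\varepsilon(0)\ge1/(\sigma\sqrt{2\pi e})$.

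For $|s|\le1/(2\sigma)$, the bound $\log(1+u)\ge u-u^2$ on $|u|\le1/2$ gives
$$
J(\varepsilon+s)=J(\varepsilon)\prod_i(1+b_is)\ge J(\varepsilon)e^{-\sigma^2s^2}.
$$
Because $\sigma\ge\max\{1/\varepsilon,1/(1-\varepsilon)\}$, the interval $I=[\varepsilon-1/(2\sigma),\varepsilon+1/(2\sigma)]$ lies in $(0,1)\cap[\varepsilon/2,3\varepsilon/2]$.

The function $v\mapsto1/\{v^2(1-v)\}$ is convex, and $\int_{-1/2}^{1/2}e^{-u^2}du\ge11/12$. Pairing $s$ with $-s$ and using (9), we obtain
$$
\int_I\frac{G(v)}v\,dv\ \ge\ \frac{11\,J(\varepsilon)}{12\,\sigma\varepsilon^2(1-\varepsilon)}\ \ge\ \frac1{5p\,\sigma^2\varepsilon^2(1-\varepsilon)} . \tag{11}
$$

To bound the denominator, put $u_i=\varepsilon b_i$. Then $u_{m+1}=1$ and $\sum_{i\le m}u_i=-1$. Moreover,
$$
\prod_{i\le m}(1-u_i)^{-1}=(1-\varepsilon)G(\varepsilon),\qquad 0<1-u_i\le\frac1{1-\varepsilon}\quad(i\le m).
$$
It follows that
$$
-\log(1-u_i)-u_i=\int_0^{u_i}\frac{v}{1-v}\,dv\ \ge\ \frac{(1-\varepsilon)u_i^2}{2}\qquad(i\le m).
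$$
Summing and applying (10) gives $(1-\varepsilon)\sum_{i\le m}u_i^2\le2+2\log(1/p)$. Hence $\sigma^2\varepsilon^2(1-\varepsilon)\le3+2\log(1/p)$.

The integrand in (3) is nonnegative, and $\int_I(1-v)^m\,dv/v\le\log3$. Combining these facts with (11) proves the lemma. ∎

If a level-$\alpha$ symmetric closed test marks $S$ at $x_S$, then $p(x_S)\le\alpha$ by Theorem 4.2(b). The function $p\{3+2\log(1/p)\}$ increases on $(0,1]$, and $h_K/\alpha^+>3/2>\log3$. Lemma D.1 therefore gives
$$
\mathcal H(x_S)\ge2h_K/\alpha^+-\log3\ge h_{|S|}/\alpha^+ .
$$
This proves Theorem 4.6(a).

### D.3 The lower bound

Let the streams move in turn to $2$ or $0$, each with probability $1/2$. Suppose the first $n$ moves include $u$ successes. Put $W_n=2u-n$, and write $G_n$ and $p_n$ for $G$ and $p$ at the resulting vector. By (3) and (4),
$$
G_n(\varepsilon)=(1+\varepsilon)^u(1-\varepsilon)^{n-u},\qquad p_n=\mathbb P\{\mathrm{Bin}(n,1/2)\ge u\}.
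$$
Hoeffding's inequality shows that $p_n\le\alpha$ when $n\ge1$ and $W_n\ge\sqrt{2an}$.

Let $\nu$ be the first $n$ with $p_n\le\alpha$. By Theorem 4.2(b), the test rejects on $\{\nu\le K\}$. It suffices to bound the probability of this event from below.

Put $\varepsilon_1=\sqrt{8a/K}$ and $\Lambda=\log\{1/(2\varepsilon_1)\}$. Since $K\ge64a$, we have $\Lambda\ge\log(K/a)/12$. Under a law $Q$, draw $\varepsilon$ with density $1/(\Lambda\varepsilon)$ on $[\varepsilon_1,1/2]$, and let each move succeed with probability $(1+\varepsilon)/2$. The likelihood ratio is
$$
M_n=\frac1\Lambda\int_{\varepsilon_1}^{1/2}G_n(\varepsilon)\,\frac{d\varepsilon}\varepsilon .
$$
Given $\varepsilon$, the event $W_K\ge\varepsilon K/2$ has probability at least $1-e^{-a}\ge1/2$, again by Hoeffding's inequality. Since $\varepsilon K/2\ge\sqrt{2aK}$, we get $Q(\nu\le K)\ge1/2$.

We next bound $M_n$ when $n\ge1$ and $p_n>\alpha$. Put $\varepsilon_2=\sqrt{a/(8n)}$. For $\varepsilon\le\varepsilon_2$,
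$$
G_n(\varepsilon)\le e^{\varepsilon W_n}\le\alpha^{-1/2}.
$$
On the remaining interval $I'=[\max(\varepsilon_1,\varepsilon_2),1/2]$, if it is nonempty, we have $\sigma^2\ge-(\log G_n)''\ge4n/9$. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). So (9) gives
$$
\max_{I'}G_n\le\frac3{\alpha\varepsilon_2\sqrt n}.
$$
The curvature bound gives $\int_{I'}G_n\le4n^{-1/2}\max_{I'}G_n$. Therefore $\int_{I'}G_n\,d\varepsilon/\varepsilon\le96/(\alpha a)$, and
$$
M_n\le\alpha^{-1/2}+\frac{96}{\alpha a\Lambda}.
$$
This bound also holds for $M_0=1$. Since $M_\nu\le\tfrac32M_{\nu-1}$, a change of measure gives
$$
\mathbb P(\nu\le K)=\mathbb E_Q[M_\nu^{-1};\,\nu\le K]\ \ge\ \frac13\Bigl(\alpha^{-1/2}+\frac{96}{\alpha a\Lambda}\Bigr)^{-1}.
$$
This proves Theorem 4.6(b). ∎

## Appendix E. Proof of Theorem 4.7

Note that $T\to\infty$ and $\log h_K=o(T)$. Write $r$ for the one-step likelihood ratio. For an active stream $j$, Chernoff's (1952) theorem gives
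$$
e^{-tC-o(t)}\le\mathbb P(L_{j,t}\le1)\le e^{-tC}.
$$

*Part (a).* Choose $0<\theta'<\theta<1$ such that $\{r\le\theta'\}$ has positive probability. Put $t=\lfloor(1-\epsilon)T\rfloor$ and
$$
S=\{k\}\cup\{j\ne k:\ L_{j,s}\le\theta\text{ for all }1\le s\le t\}.
$$
By Ville's inequality, a null stream belongs to $S$ with probability at least $\mathbb P_{f_0}(r\le\theta')(1-\theta'/\theta)>0$.

For an active stream, recall that any finite sequence with nonpositive sum has a cyclic shift whose partial sums are all nonpositive. Apply this to the log increments after the first. The stream then belongs to $S$ with probability at least
$$
\mathbb P_{f_A}(r\le\theta)\,\frac{\mathbb P(L_{j,t-1}\le1)}{t-1}=e^{-tC-o(T)}.
$$
Hence $\mathbb E|S|\ge e^{-o(T)}\max\{n_0+1,Ke^{-tC}\}$.

The variable $|S|-1$ is a sum of independent indicators. So $|S|\ge\mathbb E|S|/T$ with probability tending to one. This is trivial if $\mathbb E|S|\le T$, and follows from Chebyshev's inequality otherwise.

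Theorem 4.2 holds pathwise, so it applies to this random set. In either class of procedures, $\tau_k\le t$ implies $p(L_{S,s})\le\alpha$ for some $1\le s\le t$. All members of $S$ other than $k$ are then at most $\theta$. Applying (6) within $S$ gives $L_{k,s}\ge(1-\theta)|S|/(2\alpha)$.

Apart from an event of vanishing probability, rejection by time $t$ therefore requires
$$
\max_{s\le t}\log L_{k,s}\ \ge\ \log(1/\alpha)+\max\{\log(n_0+1),\ \log K-tC\}-o(T).
$$
By the definition of $T$, the right side is at least $tD+\epsilon TD-o(T)$. By the strong law, the left side is $tD+o_{\mathbb P}(T)$. This proves (a).

*Part (b).* Put $t=\lceil(1+\epsilon)T\rceil$. Then $\mathbb E\Delta_k(L_t)\le n_0+Ke^{-tC}$. By Markov's inequality, with probability at least $1-1/T$,
$$
\log\frac{h_K\{1+\Delta_k(L_t)\}}\alpha\ \le\ \log\frac{n_0+1+Ke^{-tC}}\alpha+o(T)\ \le\ TD+o(T).
$$
Meanwhile $\log L_{k,t}=(1+\epsilon)TD+o_{\mathbb P}(T)$. So (2) holds at time $t$ with probability tending to one, and both procedures have rejected $H_k$ by then. Part (a) supplies the matching lower bound. ∎
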